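# Where Does Stochastic Gradient Descent Put Its Mass? Concentration for All Times under Degenerate Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the diffusion model of stochastic gradient descent (SGD), the law of the parameters solves a Fokker–Planck equation with a non-convex potential and a diffusion matrix $\varepsilon^2Q$ of low rank. Barbieri, Bonforte and Ibarrondo showed that mass concentrates around a local minimum during a time of order $\log(1/\varepsilon)$. They conjectured that the solution is globally close to a mixture of solutions of the equations linearized at the minima.

We prove that, after a transient, the solution stays close to a mixture of possibly singular Gaussians for all times, with the optimal error $O(\varepsilon^2)$ in the 2-Wasserstein distance. The weights are governed by a finite linear system of ordinary differential equations, and the other modes decay at a rate independent of $\varepsilon$. In particular, every solution converges. We assume neither ellipticity, nor a Hörmander condition, nor a Gibbs steady state. The only lower bound on the noise is that it acts in one unstable direction at each saddle point. Saddle points need not be isolated, and a manifold of interpolating minima is allowed. Without the condition at the saddles, we construct a Morse loss for which even the time averages of a solution fail to converge, for every small $\varepsilon$.

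**Keywords:** stochastic gradient descent, degenerate Fokker–Planck equation, mass concentration, metastability, asymptotic behaviour.

**MSC2020:** 35K65, 35B40, 60J60, 68T07.

## 1 Introduction

Supervised learning selects the parameters $x\in\mathbb R^d$ of a model by minimizing a loss $L=\frac1N\sum_{i=1}^NL_i$, with one term for each sample. The loss is rarely convex. The standard algorithm is SGD, which follows at each step the averaged gradient of a random batch of samples. After Li, Tai and E [15], it is modelled by the diffusion
$$
dX_t=-\nabla L(X_t)\,dt+\sqrt2\,\varepsilon\,\Sigma(X_t)\,dW_t. \tag{1.1}
$$
Here $2\varepsilon^2$ is the learning rate divided by the batch size, and $\Sigma$ has columns $N^{-1/2}(\nabla L_i-\nabla L)$. With $Q=\Sigma\Sigma^T$, the generator is $\mathcal Af=\varepsilon^2\operatorname{tr}(QD^2f)-\nabla L\cdot\nabla f$, and the law of $X_t$ solves
$$
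\partial_t\rho=\nabla\cdot\big(\varepsilon^2\nabla\cdot(Q\rho)+\rho\nabla L\big),\qquad \rho(0)=\rho_0. \tag{1.2}
$$
The rank of $Q$ is at most $N-1$, which may be far smaller than $d$. Solutions need not have densities, and there is in general no formula for the steady states.

Barbieri, Bonforte and Ibarrondo [4] studied (1.2) in this degenerate setting. They proved local mass concentration in an initial *drift regime*, bounds on exit times in a later *diffusion regime*, and existence of steady states. They left open whether the solution remains close to a mixture of local profiles, how its mass is divided among the minima, and whether it converges when the loss is not quadratic. We address these three questions. Section 2 treats a single well, Section 3 the motion between wells, and Section 4 the behaviour for large times.

### 1.1 Main results

A *solution* of (1.2) is a weakly continuous curve of probability measures that satisfies the equation against smooth test functions with compact support in space.

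> **Q1: How tightly, and for how long, does the mass gather around the minima?**

Theorem 1.3 of [4] keeps the mass in balls of radius comparable to $R_0e^{-\lambda t/2}$, with error $\varepsilon^{2(1-\alpha)}$, until that radius is of order $\varepsilon^\alpha$, where $0<\alpha<1$. We first sharpen it under the same assumptions.

**Theorem 1.1 (Local mass concentration).** *Let $L$ be $\lambda$-convex in $B_{(1+\delta)R_0}(0)$, with $\lambda>0$ and minimum at $0$. Suppose that $0\le Q\le\sigma I$ and $\operatorname{tr}Q\le n\sigma$ in this ball. For all $\varepsilon>0$, $t\ge0$ and $0<a\le\delta R_0$, every solution satisfies*
$$
\rho\big(t,B_{R_0e^{-\lambda t}+a}(0)\big)\ge\rho_0\big(B_{R_0}(0)\big)-(1+e^{n/2}\lambda t)\exp\Big(-\frac{\lambda a^2}{4\sigma\varepsilon^2}\Big).
$$

One can take for $n$ the maximal rank of $Q$. At radius $\varepsilon^\alpha$ the error is now $\exp(-c\varepsilon^{-2(1-\alpha)})$.

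A local estimate must eventually fail, because mass can leave the well. Our main theorem follows it afterwards. We allow any matrix field $\Sigma$ and make two assumptions.

**(H1)** $L\in C^3(\mathbb R^d)$, and $\Sigma$ is globally Lipschitz. For some $\Lambda,\alpha_0,R_*>0$, we have $D^2L\ge-\Lambda I$ everywhere and $x\cdot\nabla L(x)\ge\alpha_0|x|^2$ for $|x|\ge R_*$.

**(H2)** The critical set of $L$ is the disjoint union of three sets, any of which may be empty:

- **(a)** a set of nondegenerate minima;
- **(b)** a set $S$ of points $z$ at which $D^2L(z)$ has an eigenvector $v$ with negative eigenvalue and $Q(z)v\ne0$;
- **(c)** a set $Z$ of interpolating minima. If $Z\neq\emptyset$, this means that $L\ge0$, $Z=\{L=0\}$, $Q=0$ on $Z$, and $c\operatorname{dist}(x,Z)^2\le L(x)\le C|\nabla L(x)|^2$ near $Z$.

The set (a) is finite, since an accumulation point could belong to none of the three sets. We call its points $x_1,\dots,x_M$. The sets $S$ and $Z$ are compact. Nothing is assumed about $Q(x_i)$.

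**Remark.** (H2) is generic as soon as $N\ge2$. Replace each $L_i$ by $L_i+a_i\cdot x$, and let $\bar a$ be the mean of the $a_i$. By Sard's theorem the new loss is Morse for almost every $\bar a$. Given $\bar a$, the condition in (b) holds whenever $a_1-\bar a$ avoids finitely many hyperplanes. Assumption (H2) also covers non-generic landscapes, with continua of saddles or of global minima.

The length of the transient is measured by a time $T_\varepsilon$. We set
$$
T_\varepsilon=\log(1/\varepsilon)
$$
if $L(S)$ is finite and $\operatorname{dist}(L(x),L(S))\le C|\nabla L(x)|^2$ near $S$. This holds for Morse and Morse–Bott losses. Otherwise we set $T_\varepsilon=\varepsilon^{-2}$. We abbreviate
$$
E_\varepsilon(t)=e^{-c/\varepsilon^2}+e^{CT_\varepsilon-ct},\qquad \|\rho_0\|_{\mathcal P_2}=\int(1+|x|^2)\,d\rho_0 .
$$

Let $H_i=D^2L(x_i)$, and let $K_i\ge0$ solve $H_iK_i+K_iH_i=2Q(x_i)$. The equation linearized at $x_i$ has the steady state $\gamma_{x_i}=\mathcal N(x_i,\varepsilon^2K_i)$, which may be singular. For $z\in Z$, put $\gamma_z=\delta_z$. Let $\pi$ be a Borel nearest-point map onto $Z\cup\{x_1,\dots,x_M\}$, and set
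$$
\Omega_i=\pi^{-1}(x_i),\qquad \Gamma[\mu]=\int\gamma_{\pi(x)}\,\mu(dx).
$$
When $Z=\emptyset$, this is the Gaussian mixture $\sum_i\mu(\Omega_i)\gamma_{x_i}$.

**Theorem 1.2 (Mass concentration for all times).** *Assume (H1) and (H2). There are $\varepsilon_0,c,C>0$ such that, for $\varepsilon<\varepsilon_0$, $\rho_0\in\mathcal P_2(\mathbb R^d)$ and all $t\ge0$,*
$$
\mathcal W_2^2\big(\rho(t),\Gamma[\rho(t)]\big)\le C\varepsilon^4+E_\varepsilon(t)\,\|\rho_0\|_{\mathcal P_2}.
$$
*In particular, for a constant $C'$,*
$$
\sup_{t\ge C'T_\varepsilon}\mathcal W_2\big(\rho(t),\Gamma[\rho(t)]\big)\le C'\varepsilon^2\|\rho_0\|_{\mathcal P_2}^{1/2}.
$$

The Gaussians have width of order $\varepsilon$, so this identifies the profile. The order $\varepsilon^2$ is optimal. Indeed, take $d=1$, $Q=1$ and a uniformly convex $L$ with $L'''(x_1)\ne0$. Expanding the identity $\int L'\,d\rho_\infty=0$ shows that the mean of the steady state differs from $x_1$ by a term of exact order $\varepsilon^2$. A transient of order $\log(1/\varepsilon)$ is needed even for quadratic losses.

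> **Q2: How is the mass shared among the minima?**

**Theorem 1.3 (Mass splitting).** *Assume (H1) and (H2), and let $\varepsilon<\varepsilon_0$. There are continuous functions $\psi_1,\dots,\psi_M$ of at most linear growth, linear functionals $\mu_1,\dots,\mu_M$, and a real $M\times M$ matrix $G$ with $|G|\le e^{-c/\varepsilon^2}$, with the following properties. For $\rho_0\in\mathcal P_2(\mathbb R^d)$, put $m_i(t)=\int\psi_i\,d\rho(t)$.*

*i) The row vector $m$ satisfies exactly $m(t)=m(0)e^{tG}$. If $Z=\emptyset$, then $\sum_im_i(t)=1$.*

*ii) For all $t\ge0$, we have $|\rho(t,\Omega_i)-m_i(t)|\le E_\varepsilon(t)\|\rho_0\|_{\mathcal P_2}$.*

*iii) If $f$ is 1-Lipschitz, vanishes on $Z$ and satisfies $|f(0)|\le1$, then*
$$
\Big|\int f\,d\rho(t)-\sum_{i=1}^Mm_i(t)\mu_i(f)\Big|\le e^{CT_\varepsilon-ct}\|\rho_0\|_{\mathcal P_2},\qquad \Big|\mu_i(f)-\int f\,d\gamma_{x_i}\Big|\le C\varepsilon^2 .
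$$

*iv) Let $\rho_0$ be fixed and carried by the basins of attraction of $x_1,\dots,x_M$ and $Z$ for the gradient flow. As $\varepsilon\to0$, $m_i(0)$ tends to the $\rho_0$-mass of the basin of $x_i$.*

Thus each well first receives the mass of its basin and keeps it for an exponentially long time. All later exchanges are described by $G$. Theorems 1.2 and 1.3 give a precise form of the approximation conjectured in [4, Section 5, question iii)], and reduce question iv) there to the study of one matrix.

> **Q3: Does the law of the parameters have a limit?**

**Theorem 1.4 (Convergence).** *Assume (H1) and (H2), and let $\varepsilon<\varepsilon_0$. There are $C_\varepsilon,\omega_\varepsilon>0$ such that every $\rho_0\in\mathcal P_2(\mathbb R^d)$ determines a steady state $\rho_\infty$ with*
$$
\mathcal W_2^2(\rho(t),\rho_\infty)\le C_\varepsilon e^{-\omega_\varepsilon t}\|\rho_0\|_{\mathcal P_2}.
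$$
*The steady states are the convex combinations of at most $M$ fixed probability measures and an arbitrary probability measure on $Z$. Each satisfies $\mathcal W_2(\rho_\infty,\Gamma[\rho_\infty])\le C\varepsilon^2$.*

A strictly convex quadratic loss with constant $Q$, as in [4, Theorem 1.7], is the case $M=1$, $S=Z=\emptyset$. There $\varepsilon$ can be removed by scaling.

The condition on the noise in (b) cannot be dropped.

**Theorem 1.5 (Failure of convergence).** *There are smooth $L_1,L_2:\mathbb R^3\to\mathbb R_+$ such that $L=(L_1+L_2)/2$ is Morse, (H1) holds, $e_1^TQe_1\ge1$ everywhere, and the following is true. For every sufficiently small $\varepsilon$ there is a smooth, compactly supported initial density for which neither $\rho(t)$ nor $\frac1t\int_0^t\rho(s)\,ds$ converges weakly as $t\to\infty$.*

This example satisfies the hypotheses of the existence theorem [4, Theorem 1.6] and the directional nondegeneracy of [4, Theorem 1.5]. Those hypotheses therefore do not imply convergence.

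**Notation.** We write $\langle x\rangle=(1+|x|^2)^{1/2}$, $\mathcal W_p$ for the $p$-Wasserstein distance, and $P_t$ for the semigroup of (1.1). Except in Section 4.4, the positive constants $c,C$ do not depend on $\varepsilon$, $t$ or $\rho_0$. They may change from line to line, also inside $E_\varepsilon$. From Section 2.2 on, $\varepsilon$ is small.

### 1.2 Related work

For nondegenerate noise, concentration near minima belongs to the theory of Freidlin and Wentzell [10], and the logarithmic escape time from a saddle is due to Kifer [13]. Azizian, Iutzeler, Malick and Mertikopoulos [2] develop the large deviation picture for SGD. The barrier used for Theorem 1.1 is of this classical exponential type.

The closest precedent for Theorem 1.3 is the spectral theory of Hérau, Hitrik and Sjöstrand [12] and of Bony, Le Peutrec and Michel [6]. It gives one exponentially small eigenvalue for each minimum, and [6] computes these eigenvalues sharply, which we do not. That work requires hypoellipticity conditions, a Morse function and an explicit Gibbs steady state. We use none of the three.

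For the SGD diffusion, Wojtowytsch [23] treats isotropic noise proportional to the loss, and Schertzer and Pillaud-Vivien [18] treat least squares. For the discrete algorithm with separable losses, Shirokoff and Zaleski [20] prove geometric convergence and bound the number of ergodic measures by the number of minima. Wasserstein bounds for the Gaussian approximation of strongly convex SGD appear in [19, 22]; see also [16] on Gaussian mixtures for constant-step recursions.

Several of our tools are known. Conditions like (b) are standard for avoiding saddles [1, 7, 8]. The two-norm inequality in Section 4 follows Doeblin and Fortet [9], and Hairer and Mattingly [11] used a related inequality for degenerate noise. Small Hölder exponents as a way to exploit contraction on average go back to Le Page [14]. Feynman–Kac weights for synchronous couplings are used by Monmarché [17]. The main new ingredient is the weight of Proposition 3.2, whose decay rate does not depend on $\varepsilon$.

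The mechanism behind Theorem 1.5 is Bowen's attracting heteroclinic cycle [21]. Bakhtin, Raquépas and Young [3] study stochastic cycles through the vertices of a planar domain. In our example the drift is a Morse gradient, the noise never vanishes, and the law itself oscillates.

## 2 The drift regime

### 2.1 Local mass concentration

*Proof of Theorem 1.1.* Fix $0<h<a/2$ and a smooth probability density $k$ supported in $[0,h]$. The smooth function $\vartheta(s)=\int(s-s')_+^2k(s')\,ds'$ vanishes for $s\le0$ and satisfies
$$
\vartheta\ge(s-h)_+^2,\qquad 0\le\vartheta'\le2s_+,\qquad \vartheta''\le2,\qquad (\vartheta')^2\le4\vartheta,\qquad s\vartheta'\ge2\vartheta .
$$
Put $g(t,x)=\vartheta(|x|-R_0e^{-\lambda t})$. Then $D^2g\le2I$ and $|\nabla g|^2\le4g$. In the ball of convexity $x\cdot\nabla L\ge\lambda|x|^2$, so $\partial_tg-\nabla L\cdot\nabla g\le-2\lambda g$ there. With $\beta=\lambda/(4\sigma\varepsilon^2)$ and $u=e^{\beta g}$, we obtain
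$$
(\partial_t+\mathcal A)u\le\big(-2\lambda\beta g+2\varepsilon^2n\sigma\beta+4\varepsilon^2\sigma\beta^2g\big)u=\lambda\Big(\frac n2-\beta g\Big)e^{\beta g}\le\lambda e^{n/2}. \tag{2.1}
$$

Let $U=e^{\beta(a-2h)^2}$. Take a smooth convex nonincreasing $\zeta:[0,\infty)\to[0,1]$ that vanishes on $[U,\infty)$ and satisfies $|\zeta'|\le1/U$. The test function $\zeta(u)$ is supported in $B_{R_0e^{-\lambda t}+a}(0)$, and by convexity $(\partial_t+\mathcal A)\zeta(u)\ge-\lambda e^{n/2}/U$. Hence
$$
\rho\big(t,B_{R_0e^{-\lambda t}+a}(0)\big)\ge\zeta(1)\rho_0(B_{R_0}(0))-\lambda te^{n/2}/U .
$$
Let $\zeta(1)$ tend to $1-1/U$, and then let $h\to0$. ∎

### 2.2 The profile inside a well

From here until Section 4.3 we assume (H1) and (H2). By (H1), $\mathcal A\langle x\rangle^k\le C-c\langle x\rangle^k$ for $k=2,4$. So (1.1) has a unique global strong solution, it is Feller, and
$$
\mathbb E_x\langle X_t\rangle^4\le C+e^{-ct}\langle x\rangle^4. \tag{2.2}
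$$

We use the superposition principle [5, Theorem 1.1 and Corollary 1.2]. It applies when the coefficients are locally bounded, $\|Q\|$ and $-x\cdot\nabla L$ are at most $C\langle x\rangle^2$, and $\log\langle x\rangle\in L^1(\rho_0)$. It states that every solution of (1.2) is the family of marginals of a solution of the martingale problem. Hence $\rho(t)=\rho_0P_t$ for $\rho_0\in\mathcal P_2$. Testing the stationary equation with concave truncations of $\langle x\rangle^2$ shows that steady states belong to $\mathcal P_2$. They are therefore exactly the invariant probability measures of $P_t$.

Fix $r\in(0,1]$ and $\lambda>0$ such that the balls $\overline B_{4r}(x_i)$ are disjoint and $D^2L\ge\lambda I$ on them. Put
$$
B_i=\overline B_r(x_i),\qquad B=B_1\cup\dots\cup B_M .
$$
Note that $\pi=x_i$ on $B_i$.

**Lemma 2.1.** *Let $X_0=x\in B_i$. Outside an event of probability at most $C(1+t)e^{-c/\varepsilon^2}$, we have $|X_s-x_i|<3r/2$ for $s\le t$, and $X_s\in B_i$ for $1/\lambda\le s\le t$. If $x=x_i$, the latter holds for all $s\le t$.*

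*Proof.* Apply (2.1) around $x_i$ with $R_0=r$ and $a=r/2$, and stop $u(s,X_s)$ when $|X_s-x_i|$ first equals $R_0e^{-\lambda s}+a$. Initially $u=1$, and at the stopping time $u\ge e^{c/\varepsilon^2}$. For $x=x_i$, take $R_0=r/2$. ∎

**Lemma 2.2.** *Let $s_\varepsilon=(4/\lambda)\log(1/\varepsilon)$. For $x\in B_i$, we have $\mathcal W_2^2(P_{s_\varepsilon}(x,\cdot),\gamma_{x_i})\le C\varepsilon^4$.*

*Proof.* Let $Y_0$ have law $\gamma_{x_i}$ and be independent of $W$, and solve
$$
dY=-H_i(Y-x_i)\,dt+\sqrt2\,\varepsilon\,\Sigma(x_i)\,dW .
$$
Then $Y_t$ has law $\gamma_{x_i}$ for all $t$. Put $\Delta=X-Y$ and $\varrho=|X-x_i|$, and let $\tau$ be the first time that $\varrho=2r$. Before $\tau$,
$$
d\Delta=\big(-H_i\Delta+O(\varrho^2)\big)dt+O(\varepsilon\varrho)\,dW .
$$
By Itô's formula and Young's inequality, the drift of $|\Delta|^2$ is at most $-\lambda|\Delta|^2+C\varrho^4+C\varepsilon^4$. The drift of $\varrho^4$ is at most $-2\lambda\varrho^4+C\varepsilon^4$. For a large constant $A$, the process $J=|\Delta|^2+A\varrho^4$ therefore has drift at most $-\lambda J+C\varepsilon^4$. Thus
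$$
\mathbb E[J_t;\,t<\tau]\le Ce^{-\lambda t}+C\varepsilon^4 .
$$
By (2.2), $\mathbb E[|\Delta_t|^2;\tau\le t]\le C\,\mathbb P(\tau\le t)^{1/2}$. Take $t=s_\varepsilon$ and use Lemma 2.1. ∎

## 3 The diffusion regime

We now estimate the total time spent outside the wells,
$$
\Theta_t=\int_0^t\mathbf 1_{B^c}(X_s)\,ds .
$$

If $Z=\emptyset$, put $B_0=\emptyset$. Otherwise put $B_0=\{L\le\ell_0\}$. We take $\ell_0>0$ so small that $\{L\le2\ell_0\}$ is disjoint from $S$ and from the balls $\overline B_{4r}(x_i)$, and that the inequalities in (c) hold on it. On this set $L$, $|\nabla L|^2$ and $\operatorname{dist}(\cdot,Z)^2$ are comparable, and $\operatorname{tr}Q\le CL$. Hence
$$
\mathcal AL\le-cL,\qquad |\Sigma^T\nabla L|\le CL\qquad\text{on }\{L\le2\ell_0\}. \tag{3.1}
$$
Points of $Z$ are fixed by (1.1). With the convention $\operatorname{dist}(x,\emptyset)=\infty$, define
$$
w(x)=\langle x\rangle\min\{1,\operatorname{dist}(x,Z)\}^{1/2},\qquad \mathcal O=\mathbb R^d\setminus(B\cup B_0).
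$$

### 3.1 A loss that decreases at the saddles

At a saddle, $\mathcal AL=\varepsilon^2\operatorname{tr}(QD^2L)$ may be positive. We correct this by amplifying the negative curvature.

**Lemma 3.1.** *There is $F\in C^2(\mathbb R^d)$, independent of $\varepsilon$ and equal to $L$ outside a compact set, such that $|F-L|\le C|\nabla L|^2$ on $\mathcal O$. On any fixed compact set, for small $\varepsilon$,*
$$
\mathcal AF\le-c|\nabla F|^2-c\big(\varepsilon^2+|\nabla L|^2\big)\mathbf 1_{\mathcal O}+C\varepsilon^4. \tag{3.2}
$$

*Proof.* Write $g=\nabla L$ and $H=D^2L$, and let $H_-\ge0$ be the negative part of $H$. It is continuous in $x$, and satisfies $HH_-\le0$ and $HH_-H=H_-^3$.

**Step 1. Near the saddles.** By (b), $\operatorname{tr}(QH_-^3)>0$ on $S$. By compactness there is $k>0$ with $\operatorname{tr}(QH)-2k\operatorname{tr}(QH_-^3)\le-3$ on $S$. Let $\mathcal U$ be a compact neighbourhood of $S$ disjoint from $B\cup B_0$. Approximate $kH_-$ uniformly on $\mathcal U$ by a smooth symmetric matrix field $\Xi$, so closely that
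$$
v^TH\Xi v\le\tfrac18|v|^2\ \text{ on }\mathcal U\text{ for all }v,\qquad \operatorname{tr}(QH)-2\operatorname{tr}(QH\Xi H)\le-2\ \text{ on }S .
$$
The function $q=g^T\Xi g$ is $C^2$. It satisfies $\nabla q=2H\Xi g+O(|g|^2)$ on $\mathcal U$, and $D^2q=2H\Xi H$ on $S$.

Let $0<b<\min_{\partial\mathcal U}|g|$. Since $\int_0^bds/s=\infty$, there is a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[b,\infty)$ and satisfies $|s\chi'(s)|\le b$. Set $F=L-\chi(|g|)q$ on $\mathcal U$, and $F=L$ on the rest of $\mathcal O$. On $\mathcal U$,
$$
g\cdot\nabla F=|g|^2-\chi\,g\cdot\nabla q-q\,\chi'(|g|)\frac{g^THg}{|g|}\ge\Big(\frac34-Cb\Big)|g|^2,
$$
with $C$ independent of $b$. Fix $b$ so that $g\cdot\nabla F\ge|g|^2/2$. We also have $|\nabla F|\le C|g|$.

By continuity, $\operatorname{tr}(QD^2F)\le-1$ near $S$, so $\mathcal AF\le-\varepsilon^2-|g|^2/2$ there. On the rest of any bounded part of $\mathcal O$, we have $|g|\ge c$ and $\mathcal AF\le C\varepsilon^2-|g|^2/2$. This proves (3.2) on $\mathcal O$.

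**Step 2. Near the minima.** On each of $B_0,\dots,B_M$, set $F=\vartheta(L)$. Here $\vartheta$ is smooth, $0\le\vartheta'\le1$, $\vartheta$ is constant near the minimum value of $L$ on that set, and $\vartheta(L)=L$ near the boundary of the set.

Where $\vartheta'(L)\ne0$ we have $|g|\ge c$. Also $|\vartheta''|\le C\sqrt{\vartheta'}$, because $\vartheta'$ is nonnegative and has bounded second derivative. Therefore
$$
\mathcal AF=\vartheta'\mathcal AL+\varepsilon^2\vartheta''g^TQg\le-\tfrac12\vartheta'|g|^2+C\varepsilon^2\sqrt{\vartheta'}\,|g|\le-\tfrac14\vartheta'|g|^2+C\varepsilon^4 .
$$
Since $|\nabla F|^2\le\vartheta'|g|^2$, this gives (3.2). ∎

### 3.2 The time spent outside the wells

**Proposition 3.2.** *There are $\kappa>0$, independent of $\varepsilon$, and a function $V$ with $cw^2\le V\le e^{CT_\varepsilon}w^2$, such that for every bounded stopping time $\tau$,*
$$
\mathbb E_x\big[V(X_\tau)\,e^{\kappa\Theta_\tau-C\varepsilon^2\tau}\big]\le V(x). \tag{3.3}
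$$

*Proof.* We construct $V\in C^2(\mathbb R^d\setminus Z)$ with
$$
\mathcal AV\le(C\varepsilon^2-\kappa\mathbf 1_{B^c})V. \tag{3.4}
$$
Then (3.3) follows from Itô's formula, localization and Fatou's lemma, since $V=0$ on the absorbing set $Z$.

Let $\phi_\infty$ be smooth, radial and nondecreasing, zero for $|x|\le R_*$, and equal to $2\log|x|$ plus a constant for $|x|\ge R_*+1$. If $Z=\emptyset$, let $\phi_0=0$. Otherwise let $\phi_0$ be a smooth nondecreasing function of $L>0$, equal to $\frac12\log L$ for $L\le\ell_0$ and constant for $L\ge2\ell_0$. By (H1) and (3.1), the sum $\phi=\phi_0+\phi_\infty$ satisfies
$$
|\Sigma^T\nabla\phi|\le C,\qquad \mathcal A\phi\le C\varepsilon^2-c\,\mathbf 1_{B_0\cup\{|x|\ge R_*+1\}}. \tag{3.5}
$$

Let $A$ be a large constant, and suppose $A\varepsilon^2\le1$. Define
$$
j(\ell)=1+\sum_{\ell'\in L(S)}\big(A^2\varepsilon^4+(\ell-\ell')^2\big)^{-1/2}\qquad\text{if }T_\varepsilon=\log(1/\varepsilon),
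$$
and $j=1/(A\varepsilon^2)$ otherwise. In both cases $j\le C/(A\varepsilon^2)$, with $C$ independent of $A$, and $j'\le j/(A\varepsilon^2)$.

Let $\ell^*$ be the maximum of $F$ on $\{|x|\le R_*+1\}$. Let $\chi$ be a smooth nonincreasing cutoff, equal to $1$ up to $\ell^*$ and to $0$ beyond $\ell^*+1$. Put
$$
\Phi(\ell)=\int_{\min F}^\ell\chi j,\qquad V=e^{\Phi(F)+\phi}.
$$
Then $0\le\Phi(F)\le CT_\varepsilon$, which gives the bounds on $V$. Moreover,
$$
\frac{\mathcal AV}V\le\Big[\Phi'\mathcal AF+\varepsilon^2\big(\Phi''+2(\Phi')^2\big)|\Sigma^T\nabla F|^2\Big]+\mathcal A\phi+2\varepsilon^2|\Sigma^T\nabla\phi|^2 .
$$
The bracket vanishes outside the compact set $\{F\le\ell^*+1\}$, and $\varepsilon^2(\Phi''+2(\Phi')^2)\le C\Phi'/A$. Fix $A$ so large that this term is absorbed by $-c|\nabla F|^2$ in (3.2). The bracket is then at most
$$
C\varepsilon^2-c\,\Phi'(F)\big(\varepsilon^2+|\nabla L|^2\big)\mathbf 1_{\mathcal O}.
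$$

On $\mathcal O\cap\{|x|\le R_*+1\}$ we have $\Phi'(F)=j(F)\ge c/(\varepsilon^2+|\nabla L|^2)$. This is clear when $j$ is constant. In the other case, use $\operatorname{dist}(F,L(S))\le C|\nabla L|^2$ near $S$, and $j\ge1$ away from $S$. Together with (3.5), this proves (3.4). ∎

**Corollary 3.3.** *For all $t\ge0$,*
$$
P_t(w^2)\le Cw^2,\qquad P_t(w^2\mathbf 1_{B^c})\le E_\varepsilon(t)\,w^2. \tag{3.6}
$$
*By Jensen's inequality, the same bounds hold with $w$ in place of $w^2$.*

*Proof.* Let $\tau_B$ be the hitting time of $B$. We first show that
$$
P_t(w^2)\le Cw^2,\qquad \mathbb P_x(\tau_B<\infty)\le Cw(x)^2. \tag{3.7}
$$
Outside $B_0$, and on its boundary, $w$ is comparable to $\langle x\rangle$, so (3.7) follows from (2.2). In $B_0$, $w^2$ is comparable to $\sqrt L$. By (3.1), $\sqrt{L(X)}$ is a supermartingale until $L(X)$ reaches $\ell_0$. That level is therefore reached with probability at most $Cw(x)^2$, and the strong Markov property gives (3.7).

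On $\{\tau_B>t\}$ we have $\Theta_t=t$, so (3.3) yields
$$
\mathbb E_x[w(X_t)^2;\,\tau_B>t]\le e^{CT_\varepsilon-ct}w(x)^2. \tag{3.8}
$$

Let $2/\lambda\le t\le\varepsilon^{-3}$, and split $\mathbb E_x[w(X_t)^2;X_t\notin B]$ according to whether $\tau_B>t/2$. By the Markov property, (3.7) and (3.8), the part with $\tau_B>t/2$ is at most $e^{CT_\varepsilon-ct}w(x)^2$. For the other part, restart the process at $\tau_B$. By Cauchy–Schwarz, (2.2) and Lemma 2.1, this part is at most $e^{-c/\varepsilon^2}\mathbb P_x(\tau_B<\infty)$. This proves (3.6) in that range of times.

For $t<2/\lambda$, use (3.7). For $t>\varepsilon^{-3}$, apply $P_{t-\varepsilon^{-3}}$ to the bound at time $\varepsilon^{-3}$, and recall that $T_\varepsilon\le\varepsilon^{-2}$. ∎

*Proof of Theorem 1.2.* For every $y$,
$$
\mathcal W_2^2(\delta_y,\gamma_{\pi(y)})\le Cw(y)^2. \tag{3.9}
$$
Indeed, if $\pi(y)\in Z$, the left side is $\operatorname{dist}(y,Z)^2$. Otherwise $\operatorname{dist}(y,Z)\ge2r$, and $w(y)$ is comparable to $\langle y\rangle$.

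Let $\nu_x=P_{s_\varepsilon}(x,\cdot)$. The map $\Gamma$ is linear and $\mathcal W_2^2$ is jointly convex, so (3.9) and (3.6) give $\mathcal W_2^2(\nu_x,\Gamma[\nu_x])\le Cw(x)^2$. For $x\in B_i$ we have $\mathcal W_2^2(\gamma_{x_i},\Gamma[\nu_x])\le C\nu_x(B_i^c)$. Lemmas 2.1 and 2.2 then give $\mathcal W_2^2(\nu_x,\Gamma[\nu_x])\le C\varepsilon^4$.

For $t\ge s_\varepsilon$, integrate these bounds against $\rho(t-s_\varepsilon)$:
$$
\mathcal W_2^2(\rho(t),\Gamma[\rho(t)])\le C\varepsilon^4+C\int_{B^c}w^2\,d\rho(t-s_\varepsilon).
$$
Since $s_\varepsilon\le CT_\varepsilon$, (3.6) gives the result. For $t<s_\varepsilon$, it follows from (3.9) and (3.6) after enlarging $C$ in $E_\varepsilon$. ∎

**Remark (Mean exit times).** By Lemma 2.1, the mean exit time from $B_{2r}(x_i)$, starting in $B_i$, is at least $e^{c/\varepsilon^2}$. By (3.8), with $r$ small, the mean exit time from a bounded domain at positive distance from all minima is at most $CT_\varepsilon$. The corresponding general bounds in [4, Theorems 1.4 and 1.5] have orders $\varepsilon^{-2}$ and $e^{C/\varepsilon^2}$.

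## 4 Asymptotic behaviour

### 4.1 Contraction on average

Two nearby trajectories approach each other inside the wells and may separate outside them. Proposition 3.2 shows that the first effect dominates. Put
$$
p=\min\Big\{\frac12,\frac{\kappa}{2(\lambda+\Lambda)}\Big\},\qquad \omega=\frac{p\lambda}2 .
$$
Neither number depends on $\varepsilon$. Let $X,Y$ solve (1.1) from $x,y$ with the same Brownian motion, and write $D_t=|X_t-Y_t|$.

**Lemma 4.1.** *Let $|x-y|<r$, and let $\tau$ be the first time that $D_t=r$. For $s=t\wedge\tau$,*
$$
\mathbb E\big[e^{\omega s}\big(w(X_s)+w(Y_s)\big)D_s^p\big]\le e^{CT_\varepsilon}\big(w(x)+w(y)\big)|x-y|^p .
$$

*Proof.* Before $\tau$, if $X_t\in B_i$, the segment from $X_t$ to $Y_t$ lies in $B_{2r}(x_i)$. So the drift of $D_t^2$ is at most
$$
\big(-2\lambda+C\varepsilon^2+2(\lambda+\Lambda)\mathbf 1_{B^c}(X_t)\big)D_t^2 .
$$
It follows that
$$
\mathbb E\big[D_s^2\,e^{(2\lambda-C\varepsilon^2)s-2(\lambda+\Lambda)\Theta_s}\big]\le|x-y|^2 .
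$$
Multiply the power $p/2$ of this integrand by the power $1/2$ of the integrand in (3.3). Since $p/2+1/2\le1$, Hölder's inequality gives
$$
\mathbb E\Big[D_s^p\,V(X_s)^{1/2}e^{(p\lambda-C\varepsilon^2)s+(\kappa/2-p(\lambda+\Lambda))\Theta_s}\Big]\le V(x)^{1/2}|x-y|^p .
$$
The exponential is at least $e^{\omega s}$. Use the bounds on $V$, and add the same estimate with $X$ and $Y$ exchanged. ∎

Let $\mathcal X$ be the Banach space of continuous $f:\mathbb R^d\to\mathbb C$ for which the best constants $|f|_0$ and $[f]$ in
$$
|f(x)|\le|f|_0\,w(x),\qquad |f(x)-f(y)|\le[f]\big(w(x)+w(y)\big)|x-y|^p\quad(|x-y|<r)
$$
are finite. The functions in Theorem 1.3 iii) form a bounded subset of $\mathcal X$. Near $Z$, this follows from $p\le1/2$ and
$$
|f(x)-f(y)|\le|x-y|^{1/2}\big(\operatorname{dist}(x,Z)+\operatorname{dist}(y,Z)\big)^{1/2}.
$$

**Lemma 4.2.** *There is a constant $C_0$ such that, for $f\in\mathcal X$ and $t\ge0$,*
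$$
|P_tf|_0\le C|f|_0,\qquad [P_tf]\le e^{C_0T_\varepsilon}\big(e^{-\omega t}[f]+|f|_0\big). \tag{4.1}
$$
*Moreover, for $x\in B_i$ with $1\le i\le M$,*
$$
|P_tf(x)-P_tf(x_i)|\le Ce^{-\omega t}[f]+C(1+t)e^{-c/\varepsilon^2}|f|_0. \tag{4.2}
$$

*Proof.* The first bound follows from Corollary 3.3. With it, the strong Markov property at $\tau$ gives
$$
|P_tf(x)-P_tf(y)|\le[f]\,\mathbb E\big[(w(X_t)+w(Y_t))D_t^p;\,t<\tau\big]+C|f|_0\,\mathbb E\big[w(X_\tau)+w(Y_\tau);\,\tau\le t\big].
$$
Since $D_\tau=r$, Lemma 4.1 bounds both terms and proves (4.1).

For (4.2), take $y=x_i$, and let $\tau'$ be the first time that either trajectory leaves $B_{2r}(x_i)$. By convexity, $\mathbb E[D_t^2;t<\tau']\le e^{-\lambda t}$, hence $\mathbb E[D_t^p;t<\tau']\le e^{-\omega t}$. In that ball $f$ is $p$-Hölder with constant $C[f]$. The event $\{\tau'\le t\}$ contributes at most $C|f|_0\mathbb P(\tau'\le t)$, which Lemma 2.1 bounds. ∎

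### 4.2 Mass splitting: proof of Theorem 1.3

We equip $\mathcal X$ with the norm
$$
\|f\|=|f|_0+\beta[f],\qquad \beta=e^{-(C_0+1)T_\varepsilon}.
$$
In this proof $\theta$ stands for $e^{-cT_\varepsilon}$, where $c$ may decrease finitely many times. Take $T=C_1T_\varepsilon$, with the constant $C_1$ so large that $e^{-\omega T}\le\beta e^{-T_\varepsilon}$ and $E_\varepsilon(T)\le\theta$. Lemma 4.2 gives $\sup_t\|P_t\|\le e^{CT_\varepsilon}$, and
$$
\|P_T\|\le C,\qquad \beta[P_Tf]\le\theta\|f\|,\qquad \sup_{B_i}|P_Tf-P_Tf(x_i)|\le\theta\|f\|. \tag{4.3}
$$

**Step 1. $P_{2T}$ is close to a projection of rank $M$.** Fix smooth cutoffs $\chi_i$, equal to $1$ on $B_i$ and supported in $B_{2r}(x_i)$. Put $h_i=P_T\chi_i$. Given $f\in\mathcal X$, let
$$
\tilde f=P_Tf-\sum_iP_Tf(x_i)\chi_i .
$$
By (4.3), $\|\tilde f\|\le C\|f\|$, and $|\tilde f|\le\theta\|f\|$ on $B$. Corollary 3.3 then gives $|P_T\tilde f|_0\le\theta\|f\|$, and (4.3) bounds the seminorm of $P_T\tilde f$. Thus
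$$
\Big\|P_{2T}f-\sum_iP_Tf(x_i)h_i\Big\|\le\theta\|f\| .
$$

By Lemma 2.1, $h_j=\delta_{ij}+O(\theta)$ on $B_i$, and $P_Th_j(x_i)=\delta_{ij}+O(\theta)$. Inverting the latter matrix gives linear combinations $\tilde h_j=h_j+O(\theta)$ with $P_T\tilde h_j(x_i)=\delta_{ij}$. Then $\Pi_0f=\sum_iP_Tf(x_i)\tilde h_i$ is a projection of rank $M$ onto the span of the $h_i$. It satisfies $\|\Pi_0\|\le C$ and, after decreasing $c$,
$$
\|P_{2T}-\Pi_0\|\le\theta^2 .
$$

**Step 2. A gap independent of $\varepsilon$.** We have
$$
(z-\Pi_0)^{-1}=(z-1)^{-1}\Pi_0+z^{-1}(I-\Pi_0).
$$
By a Neumann series, $z-P_{2T}$ is invertible when $|z|\ge\theta$ and $|z-1|\ge\theta$, with inverse of norm at most $C/\theta$.

Let $\Pi$ be the Riesz projection of $P_{2T}$ for the circle $|z-1|=1/2$. Then $\|\Pi-\Pi_0\|\le C\theta^2$, so $\Pi$ has rank $M$. It commutes with every $P_t$ and with complex conjugation. Integrating $z^n(z-P_{2T})^{-1}$ over $|z|=\theta$ gives $\|P_{2nT}(I-\Pi)\|\le C\theta^n$. The ratio $\log(1/\theta)/T$ is a positive constant, so
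$$
\|P_t(I-\Pi)\|\le e^{CT_\varepsilon-ct}\qquad\text{for all }t\ge0. \tag{4.4}
$$

**Step 3. The matrix $G$.** Since $\Pi h_j=h_j+O(\theta)$, the range of $\Pi$ has a real basis $\psi_1,\dots,\psi_M$ with
$$
\psi_j(x_i)=\delta_{ij},\qquad \|\psi_j\|\le C,\qquad \psi_j=\delta_{ij}+O(\theta)\ \text{ on }B_i .
$$
The matrices $(P_t\psi_j(x_i))_{i,j}$ represent $P_t$ in this basis. They form a continuous semigroup, so they equal $e^{tG}$ for a real matrix $G$. With $\mu_j(f)=\Pi f(x_j)$, we get
$$
P_tf=\sum_{i,j}\psi_i\,(e^{tG})_{ij}\,\mu_j(f)+P_t(I-\Pi)f. \tag{4.5}
$$
If $Z=\emptyset$, the constant $1$ belongs to the range of $\Pi$, so $\sum_i\psi_i=1$. This proves i). Together with (4.4), it also proves the first bound in iii).

Lemma 2.1 and (2.2) give $|e^{tG}-I|\le C\theta+C(1+t)e^{-c/\varepsilon^2}$. This is at most $1/2$ for $t\le t_*=e^{c'/\varepsilon^2}$, if $c'>0$ is small. The matrix $t_*^{-1}\int_0^{t_*}e^{sG}ds$ therefore has an inverse of norm at most $2$. From the identity $G\int_0^{t_*}e^{sG}ds=e^{t_*G}-I$ we obtain $|G|\le1/t_*$.

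**Step 4. Identification of masses and profiles.** Let $s=\varepsilon^{-3}$. Then $\psi_j=P_sf$ with $f=\sum_k(e^{-sG})_{kj}\psi_k$ and $\|f\|\le C$. Hence (4.2) gives
$$
|\psi_j-\delta_{ij}|\le e^{-c/\varepsilon^2}\quad\text{on }B_i .
$$
Everywhere we have $|\psi_j-\mathbf 1_{\Omega_j}|\le Cw$. Now ii) follows from Corollary 3.3.

For the second bound in iii), take $\rho_0=\delta_{x_i}$ and $t=\varepsilon^{-3}$. By (4.4), (4.5) and the bound on $G$, we have $P_tf(x_i)=\mu_i(f)+O(e^{-c/\varepsilon^2})$. By Theorem 1.2 and Lemma 2.1, we also have $P_tf(x_i)=\int f\,d\gamma_{x_i}+O(\varepsilon^2)$.

Finally, fix $x$ and $t$, and let $\varepsilon\to0$. Then $P_t\psi_j(x)-\psi_j(x)\to0$, and $X_t$ converges in $L^2$ to the gradient flow at time $t$. If $x$ lies in the basin of $x_i$, a large $t$ shows that $\psi_j(x)\to\delta_{ij}$. If $x$ lies in the basin of $Z$, the bound $|\psi_j|\le Cw$ and $t\to\infty$ show that $\psi_j(x)\to0$. Dominated convergence gives iv). ∎

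### 4.3 Convergence to steady states: proof of Theorem 1.4

The matrices $e^{tG}$ are bounded for $t\ge0$, by (4.1). To exclude oscillations, we adapt the classical argument that the peripheral spectrum of a Markov operator is closed under taking powers.

**Lemma 4.3.** *$G$ has no eigenvalue $\mathrm i\nu$ with $\nu\in\mathbb R\setminus\{0\}$.*

*Proof.* Otherwise there is a nonzero $\psi\in\mathcal X$ with $P_t\psi=e^{\mathrm i\nu t}\psi$. By (2.2), the martingale $e^{-\mathrm i\nu t}\psi(X_t)$ converges almost surely and in $L^2$ to a limit $\zeta$.

For $k\ge1$, the map $g_k(\varrho e^{\mathrm i\varphi})=\varrho e^{\mathrm ik\varphi}$ is Lipschitz on $\mathbb C$. So $g_k\circ\psi\in\mathcal X$, and
$$
e^{-\mathrm ik\nu t}P_t(g_k\circ\psi)(x)\longrightarrow u_k(x):=\mathbb E_x\,g_k(\zeta). \tag{4.6}
$$
By the Markov property, $\mathbb E_x[g_k(\zeta)\mid\mathcal F_t]=e^{-\mathrm ik\nu t}u_k(X_t)$. If $u_k$ vanished identically, then $\zeta=0$ almost surely for every starting point, and so $\psi=0$. Hence $u_k\not\equiv0$.

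If $\mathrm ik\nu$ were not an eigenvalue of $G$, the time averages of the bounded semigroup $e^{-\mathrm ik\nu t}e^{tG}$ would tend to zero. By (4.4) and (4.5), this contradicts (4.6). So every $\mathrm ik\nu$ is an eigenvalue of the finite matrix $G$, which is impossible. ∎

It follows that $e^{tG}$ converges exponentially fast. By (4.4) and (4.5), so does $P_t$, in the operator norm of $\mathcal X$.

Let $f$ be any 1-Lipschitz function, and let $0<s\le1$. By (H1), $\mathbb ED_s^2\le C|x-y|^2$, so $f_s=P_sf-f$ is Lipschitz with constant $C$. It vanishes on $Z$, and $|f_s(0)|\le C$. Hence $\|f_s\|\le C$. The limit of $P_tf_s(x)$ is zero, because
$$
\sum_{k<n}P_{ks}f_s(x)=P_{ns}f(x)-f(x)
$$
is bounded in $n$. By Kantorovich duality, for some $\omega'_\varepsilon>0$,
$$
\mathcal W_1\big(P_t(x,\cdot),P_{t+s}(x,\cdot)\big)\le C_\varepsilon e^{-\omega'_\varepsilon t}\langle x\rangle .
$$
So $P_t(x,\cdot)$ converges at this rate to a probability measure $P_\infty(x,\cdot)$. The limit is invariant by the Feller property, and its fourth moment is at most $C$ by (2.2).

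Let $D$ be the distance between the two variables of an optimal $\mathcal W_1$ coupling. The inequality $\mathbb ED^2\le(\mathbb ED)^{2/3}(\mathbb ED^4)^{1/3}$ gives
$$
\mathcal W_2^2\big(P_t(x,\cdot),P_\infty(x,\cdot)\big)\le C_\varepsilon e^{-2\omega'_\varepsilon t/3}\langle x\rangle^2 .
$$
Integrating against $\rho_0$ proves convergence to $\rho_\infty=\rho_0P_\infty$.

Since $Z$ consists of fixed points, an ergodic measure either is a Dirac mass on $Z$ or gives no mass to $Z$. Suppose a finite linear combination of ergodic measures of the second kind annihilates $\psi_1,\dots,\psi_M$. By (4.4) and (4.5), it annihilates $C_c^\infty(\mathbb R^d\setminus Z)$, so it is zero. Distinct ergodic measures are mutually singular, hence linearly independent. There are thus at most $M$ of the second kind, and the ergodic decomposition describes all steady states. The last assertion follows from Theorem 1.2 by letting $t\to\infty$. ∎

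### 4.4 A law that does not converge: proof of Theorem 1.5

This section has its own notation. We write $x=(q,y^1,y^2)$. The noise acts only on $q$, which moves among four wells, and each well pushes $y$ in a different direction. We arrange that, near each corner of a square, the preferred well pushes $y$ towards the next corner.

**Step 1. The loss.** Let $J$ be the counterclockwise rotation by a right angle, and put $u_k=J^k(1,1)$, with indices modulo $4$. Set
$$
a(q)=2+\tanh q,\qquad U_0(q)=\prod_{k=0}^3(q-k)^2,\qquad U'=a^2U_0' .
$$
The function $U$ has minima at $0,1,2,3$ and three maxima, all nondegenerate.

Choose $b\in C_c^\infty(\mathbb R;\mathbb R^2)$ that is constant near each of these seven points and equals $(1,1)$ at the maxima. We also require, for $k=0,1,2,3$,
$$
b(k)=J^k(-1,2),\qquad \tilde b(k)=u_k,\qquad\text{where }\ \tilde b(q)=u_0+\int_0^qa^{-2}b' .
$$
The conditions on $\tilde b$ are met by adding to $b$ vector multiples of bumps $\varphi\ge0$, supported in $(k-1,k)$ away from the critical points. This works because $\int a^{-2}\varphi'=-\int(a^{-2})'\varphi>0$.

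Fix $\theta>0$ with $2\theta|b'|\le|U'|$. Let $\Psi$ be smooth, even and convex, zero exactly on $[-2,2]$, and quadratic near infinity. With $u(y)=(\sin y^1,\sin y^2)$, define
$$
L=U(q)-\theta\,b(q)\cdot u(y)+\kappa\Psi(y^1)+\kappa\Psi(y^2)+\text{const},\qquad L_{1,2}=L\pm\int_0^qa .
$$
The constant is chosen to make $L_1,L_2$ positive. Then $Q=a(q)^2e_1\otimes e_1$, and (H1) holds for any $\kappa>0$. Also, $\sqrt Q$ is bounded and Lipschitz, and $L$ is the sum of a convex function and a Lipschitz function. So the hypotheses of [4, Theorem 1.6] hold.

The derivative $\partial_qL$ vanishes only at the seven critical points of $U$. Near them the variables separate, and each $y^j$ contributes $\kappa\Psi(y^j)-\theta c\sin y^j$ with $c\in\{\pm1,\pm2\}$. The critical points of this function in $[-2,2]$ are nondegenerate. The others are nondegenerate if $\kappa$ is a regular value of $\theta c\cos y/\Psi'(y)$ on $\{|y|>2\}$. We choose such a $\kappa$ by Sard's theorem. Then $L$ is Morse.

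The region $|y^1|,|y^2|<\pi/2$ is invariant. In it, write $u^j=\tanh\xi^j$. The dynamics become
$$
dq=-\big(U'(q)-\theta\,b'(q)\cdot u\big)dt+\sqrt2\,\varepsilon\,a(q)\,dW,\qquad \dot\xi=\theta\,b(q).
$$
In particular, $\xi$ has bounded speed. The pair $(q,u)$ extends to a Feller process on $\mathbb R\times[-1,1]^2$.

**Step 2. The mean velocity in each quadrant.** When $u=u_k$, the process $q$ has a unique invariant law $\nu_k$. Its density is proportional to $a^{-2}e^{-\Phi_k/\varepsilon^2}$, where $\Phi_k=U_0-\theta u_k\cdot\tilde b$. The local minima of $\Phi_k$ are $j=0,1,2,3$, with values $-\theta u_k\cdot u_j$. So $k$ is its unique global minimum, and
$$
v_k:=\theta\int b\,d\nu_k\longrightarrow\theta J^k(-1,2)\qquad\text{as }\varepsilon\to0 .
$$
Write $v_k=J^k(-\alpha_k,\beta_k)$. Fix any $\varepsilon$ so small that $\alpha_k$ and $\beta_k$ are within one percent of $\theta$ and $2\theta$. From now on, constants may depend on $\varepsilon$.

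Define the $\mathbb R^2$-valued function $\phi_k$ by
$$
\phi_k'(q)=\varepsilon^{-2}e^{\Phi_k(q)/\varepsilon^2}\int_{-\infty}^q(v_k-\theta b)\,a^{-2}e^{-\Phi_k/\varepsilon^2}.
$$
It solves $a^2(\varepsilon^2\phi_k''-\Phi_k'\phi_k')=v_k-\theta b$. The integral over the whole line vanishes, so $\phi_k'=O(|q|^{-7})$ at both ends, and $\phi_k$ is bounded. Itô's formula for $\xi+\phi_k(q)$ gives, for $s\le t$,
$$
\xi_t-\xi_s=v_k(t-s)+O\Big(1+\int_s^t|u-u_k|\Big)+\mathsf M^k_t-\mathsf M^k_s, \tag{4.7}
$$
where $\mathsf M^k$ is a martingale with $\mathbb E|\mathsf M^k_t|^2\le Ct$. For any martingale with this bound, Doob's inequality on the blocks $2^jR\le R+t\le2^{j+1}R$ gives
$$
\mathbb P\big(|\mathsf M_t|\le(R+t)^{2/3}\text{ for all }t\ge0\big)\ge1-CR^{-1/3}. \tag{4.8}
$$

**Step 3. Crossing the axes.** We claim that there is an integer $n$ such that, for every starting point with $\xi^2_0\ge n^2$,
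$$
\mathbb E(\xi^1_n-\xi^1_0)\le-\theta n/2. \tag{4.9}
$$
Suppose not, and choose a violating starting point for each $n$. The superlinear drift gives $\mathbb Eq_t^2\le C$ for $t\ge1$, uniformly in the starting point. So the laws of $(q,u)$, averaged over $[0,n]$, are tight. By the Krylov–Bogoliubov argument, any limit point $\mu$ is invariant. It is carried by the edge $u^2=1$, since $\xi$ has bounded speed, and it satisfies $\theta\int b^1d\mu\ge-\theta/2$.

On the open edge $\{|u^1|<1,\ u^2=1\}$, the process has $\xi^1_t\to-\infty$ with positive probability from every starting point. Indeed, $q$ has nondegenerate noise. With positive probability it reaches a neighbourhood of $0$, where $b^1=-1$, and stays there until $\xi^1$ is below any prescribed level. Once $\xi^1$ is sufficiently negative, (4.8) and the first component of (4.7), with $k=1$, show that $\xi^1_t\to-\infty$ with probability at least $1/2$.

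A stationary process cannot behave in this way, so $\mu$ gives no mass to the open edge. Hence $\mu$ is a mixture of $\nu_0\otimes\delta_{u_0}$ and $\nu_1\otimes\delta_{u_1}$. The first components of $v_0$ and $v_1$ are $-\alpha_0$ and $-\beta_1$, both less than $-\theta/2$. This contradiction proves (4.9).

Let $\mathsf N$ be the martingale part of the sequence $(\xi^1_{jn})_{j\ge0}$, extended as a step function of time. Its increments are bounded, so (4.8) applies to it. By (4.9), whenever $\xi^2\ge n^2$ throughout $[s,t]$,
$$
\xi^1_t-\xi^1_s\le-\frac\theta2(t-s)+C+2\sup_{[0,t]}|\mathsf N|. \tag{4.10}
$$
The same proof gives this estimate for each rotated process $J^{-k}\xi$.

**Step 4. An expanding spiral.** Let $R$ be large, and take any smooth, compactly supported initial density carried by $\{|\xi-(R,0)|\le1\}$. We work on the event that all the martingales above obey the bound in (4.8). Its probability is at least $1-CR^{-1/3}$.

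Put $t_0=0$ and $R_0=R$. Let $t_{k+1}$ be the first time after $t_k$ at which the first coordinate of $J^{-k}\xi$ vanishes, and put $R_{k+1}=|\xi_{t_{k+1}}|$. We show by induction that $R_k\ge1.9^kR$, that $t_k\le2R_k/\theta$, and that
$$
t_{k+1}-t_k=\frac{R_k}{\alpha_k}+O(R_k^{2/3}),\qquad R_{k+1}=\frac{\beta_k}{\alpha_k}R_k+O(R_k^{2/3}). \tag{4.11}
$$

Assume the two inequalities at index $k$. Put $\zeta=J^{-k}\xi$ and $h=R_k^{2/3}$. Then $\zeta_{t_k}=(R_k,0)+O(1)$, and all the martingales are $O(h)$ up to time $4R_k/\theta$. Let $t'$ be the first time after $t_k$ at which $\zeta^1=h$, or $4R_k/\theta$ if that is earlier.

On $[t_k,t']$, estimate (4.10) for $J^{-(k-1)}\xi=(-\zeta^2,\zeta^1)$ shows that $\zeta^2\ge h$ from time $t_k+Ch$ on. During that period $|u-u_k|\le Ce^{-2h}$. Hence (4.7) gives
$$
\zeta_t=(R_k,0)+(-\alpha_k,\beta_k)(t-t_k)+O(h)\qquad\text{on }[t_k,t'].
$$
It follows that $t'=t_k+R_k/\alpha_k+O(h)$, well before $4R_k/\theta$, and that $\zeta^2_{t'}=\beta_kR_k/\alpha_k+O(h)$. By (4.10) for $\zeta$, the coordinate $\zeta^1$ reaches zero within a further time $O(h)$. This proves (4.11), which for large $R$ implies the two inequalities at index $k+1$.

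The relative errors in (4.11) sum to $O(R^{-1/3})$. Therefore, uniformly in $k$,
$$
t_k=\bar t_k\big(1+O(R^{-1/3})\big),\qquad \bar t_k=R\sum_{j<k}\frac1{\alpha_j}\prod_{i<j}\frac{\beta_i}{\alpha_i}.
$$
The times $\bar t_k$ are deterministic, and $\bar t_{k+1}\ge1.9\,\bar t_k$.

During $[t_k,t_{k+1}]$, except for a time $O(R_k^{2/3})$, the process lies in the closed set $A_k=\{|u-u_k|\le1/2\}$. So for large $R$ and every $k$,
$$
\frac1{\bar t_{k+1}}\int_0^{\bar t_{k+1}}\rho(t,A_k)\,dt\ge1-\frac1{1.9}-CR^{-1/3}\ge0.4 .
$$
A weak limit of the time averages would give mass at least $0.4$ to each of the four disjoint sets $A_0,\dots,A_3$. This is impossible. So the time averages do not converge, and neither does $\rho(t)$. ∎

## 5 Conclusions and open questions

Under (H1) and (H2), the concentration of the drift regime persists for all later times. The solution keeps the same shape around each nondegenerate minimum, and the weights of these minima evolve through the matrix $G$. Low rank of $Q$ is no obstacle. By Theorem 1.5, the absence of noise in the unstable directions of a saddle can be one. Three questions remain.

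i) **The slow rate.** The constant $\omega_\varepsilon$ in Theorem 1.4 depends on the nonzero eigenvalues of $G$, for which we have no quantitative lower bound. Such a bound would require information on how the noise connects the wells.

ii) **Manifolds of minima that carry noise.** Assumption (c) requires $Q$ to vanish on non-isolated minima. Otherwise the process can keep moving along the manifold, and a finite matrix should no longer describe the slow dynamics.

iii) **Large learning rates.** The constants in Theorems 1.2–1.4 depend on the landscape and are not explicit. We do not know whether (H1) and (H2), with bounded $Q$, imply convergence for every $\varepsilon>0$.
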